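\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage}

\def\te#1{\mathrm{e}^{#1}}
\def\td{\mathrm{d}}
\def\one{\mathbf{1}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Negative dependence of upper and lower alarms for a L\'evy input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a real L\'evy process $X$, started at zero and monitored by two alarms. The upper alarm goes off at the time $\tau$ when an increasing functional of the times spent above non-negative levels exceeds a threshold. The lower alarm $\sigma$ is defined in the same way from $-X$. First passage times, cumulative Parisian times and area thresholds are examples. We prove that, for every $X$, the maximum of $\tau$ and $\sigma$ is stochastically larger than the \emph{sum} of independent copies of them. Sparre Andersen's independence theorem is a case of equality. We deduce that the events that the alarms precede an independent timer are negatively correlated, for all inputs and all alarms, if and only if the timer is new better than used. For an exponential timer, the probability that neither alarm goes off is also at least an absolute constant times its value under independence. Finally, for the two threshold flags of a queue with spectrally positive input, we determine when reflection at zero reverses the sign of the correlation, and we show that the best lower constant is $1/\mathrm{e}$.
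\end{abstract}

\section{Introduction}

In this paper we study the two signals used by the controller in the L\'evy input queue of Palmowski, Vlasiou and Zwart~\cite{pvz}. At the end of each exponential inspection cycle, the controller learns whether the workload has risen above a level $K$ and whether it has fallen to a level $L$. The joint law of these two flags is computed in \cite{pvz} for spectrally positive input. We ask how the flags depend on each other. We ask the same for more patient alarms, such as ``the time spent above $K$ has exceeded $s$'' and ``the accumulated shortage below $L$ has exceeded $r$''. For general input no formula is available for the joint law of such alarms.

Two effects compete. A high path favours one alarm at the expense of the other, whereas a long cycle favours both. We show that for the unreflected input, started between the two levels, the second effect never wins at an exponential timer. The reason is an inequality which involves no timer at all. Specifically, let $\tau$ and $\sigma$ be the times of an upper and a lower alarm (defined in Section~\ref{s:model}) of an arbitrary L\'evy process, and let $\sigma'$ be a copy of $\sigma$ independent of $\tau$. Then
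\begin{equation}\label{main}
P(\tau\vee\sigma\leqslant t)\leqslant P(\tau+\sigma'\leqslant t),\qquad t\geqslant 0.
\end{equation}
Thus one path needs at least as long to set off both alarms as two fresh paths, run one after the other, need to set off one each. From \eqref{main} we obtain the exact class of timers for which all such alarms are negatively correlated. For exponential timers we also bound the probability of a cycle without alarms from below. The two bounds show that the Feynman--Kac functional of any potential well with its bottom at the starting point factorises into one-sided functionals, up to an absolute constant.

These results extend earlier work in three directions. First, Sparre Andersen's theorem \cite{andersen} implies that the times spent above and below the starting point before an exponential timer are independent, and for these times \eqref{main} is an equality. Our inequality is what remains of this independence for other levels and other increasing functionals. Second, Harris's inequality \cite{harris}, in the form of the association of L\'evy processes (see Legrand~\cite{legrand}), gives \eqref{main} with $\tau\vee\sigma'$ in place of $\tau+\sigma'$. That weaker bound does not determine the sign of the correlation at a random timer. Third, product estimates are known for the mean exit time from an interval, which corresponds to first passage alarms and a very slow timer. They were proved by Grzywny and Ryznar~\cite{gr} for symmetric processes and by Grzywny~\cite{grzywny} for centred processes under a scaling condition. Those arguments use harmonic functions of the current position, whereas the alarms considered here remember the whole occupation measure.

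Our main tool is classical. It is the rearrangement of a random walk according to the signs of its partial sums, found in Feller~\cite[Sec.\ XII.8]{feller} and developed by Bertoin~\cite{bertoin93}. It splits a killed walk into two independent parts. The new step is to put the parts together again one ladder block at a time, in order of height, and to show that every block contributes to the covariance with the same sign.

The remaining sections are arranged in the following way. Section~\ref{s:model} defines the alarms. Section~\ref{s:prelim} collects the facts about random walks that we need. In Section~\ref{s:joint} we prove \eqref{main} and characterise the timers. Section~\ref{s:examples} contains examples, among them the flags of the reflected workload, for which the correlation can have either sign. In Section~\ref{s:quiet} we prove the reverse inequality.

\section{Model description}\label{s:model}

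We look at a single cycle, which starts with content $x\in[L,K]$. The net input during the cycle is a real L\'evy process $X$ with $X(0)=0$. The length of the cycle is a random variable $T\in(0,\infty)$ independent of $X$. In \cite{pvz} it is exponential with rate $q>0$, and we then write $T=e_q$. Except in Section~\ref{ss:reflected}, the content is $x+X(t)$, so that backlog is allowed, and nothing further is assumed about $X$.

Let $h_1,\ldots,h_m:\mathbb{R}\to[0,\infty)$ be non-decreasing functions which vanish on $(-\infty,0]$, and put $h=(h_1,\ldots,h_m)$. Let $\varphi:[0,\infty)^m\to\mathbb{R}$ be continuous and non-decreasing in each coordinate. An \emph{upper alarm} is a time of the form
\begin{equation}\label{alarm}
\tau=\inf\{t\geqslant0:\varphi(A(t))>0\},\qquad A(t)=\int_0^t h(X(s))\,\td s,
\end{equation}
with $\inf\emptyset=\infty$. Note that $\{\tau<t\}=\{\varphi(A(t))>0\}$ for $t>0$. A \emph{lower alarm} $\sigma$ is an upper alarm of $-X$, with its own choice of $m$, $h$ and $\varphi$. Throughout, $\sigma'$ denotes a copy of $\sigma$ independent of $\tau$.

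With $a=K-x$ and $s\geqslant0$, examples of upper alarms are:
\begin{enumerate}
\item $h=\one_{(a,\infty)}$, $\varphi(y)=y$ (the content exceeds $K$);
\item $h=\one_{(a,\infty)}$, $\varphi(y)=y-s$ (the total time above $K$ exceeds $s$);
\item $h(y)=(y-a)^+$, $\varphi(y)=y-s$ (the accumulated excess over $K$ exceeds $s$);
\item the first, or the last, of finitely many upper alarms.
\end{enumerate}

\section{Preliminaries on random walks}\label{s:prelim}

A \emph{word} $w$ is a finite sequence of real steps. We write $w(k)$ for the sum of its first $k$ steps, $|w|$ for the absolute value of the sum of all its steps, $ww'$ for concatenation and $\emptyset$ for the empty word. Let $w^+$ be the list of those $w(k)$, $k\geqslant1$, that are positive. Let $w^-$ be the list of the numbers $-w(k)$, $k\geqslant1$, for which $w(k)\leqslant0$.

A measurable $\{0,1\}$-valued function of finite lists of non-negative numbers is called \emph{monotone} if it ignores the order of the list and does not decrease when an entry is raised or added. Fix a random walk $S$ with $S_0=0$ and an arbitrary step law. For monotone $f$ and $g$, let $\tau_f$ be the least $n\geqslant0$ such that the word $w$ of the first $n$ steps has $f(w^+)=1$. Define $\sigma_g$ in the same way from $g(w^-)$.

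For $0<z<1$, let $\mu_z$ be the measure on words which, on words of $n$ steps, is $z^n$ times the law of the first $n$ steps of $S$. Then $(1-z)\mu_z$ is the law of the \emph{killed walk}, which survives each step with probability $z$.

\subsection{Splitting according to sign}

Call a word \emph{positive} if $w(k)>0$ for all $k\geqslant1$, and \emph{negative} if $w(k)\leqslant0$ for all $k\geqslant1$. The empty word is both. Given $w$, let $u$ consist of the steps of $w$ which end in $(0,\infty)$ and let $v$ consist of the other steps, both in their original order. Part (i) of the next lemma is the rearrangement of \cite{feller,bertoin93}. It allows us to write
\[
f(u,v)=f(w^+),\qquad g(u,v)=g(w^-).
\]

\begin{lem}\label{l:split}
\textup{(i)} The map $w\mapsto(u,v)$ is a bijection from words to pairs of a positive and a negative word. It carries $\mu_z$ to the restriction of $\mu_z\otimes\mu_z$ to such pairs.

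\textup{(ii)} Let $f,g$ be monotone, $u,u'$ positive and $v,v'$ negative. Then
\begin{gather}
f(u,vv')\leqslant f(u,v),\qquad g(uu',v)\leqslant g(u,v),\label{M1}\\
f(uu',v)\geqslant f(u',\emptyset)\ \text{ if }|v|\leqslant|u|,\qquad
g(u,vv')\geqslant g(\emptyset,v')\ \text{ if }|u|\leqslant|v|.\label{M2}
\end{gather}
\end{lem}

\begin{proof}
If the first $k$ steps of $w$ contain $i$ steps of $u$ and $j$ steps of $v$, then $w(k)=u(i)+v(j)$. Induction on $k$ shows that $u$ is positive and $v$ is negative. Conversely, a pair $(u,v)$ comes from exactly one word, which is read backwards. At $(i,j)\neq(0,0)$ the last step must belong to $u$ if $u(i)+v(j)>0$, which forces $i\geqslant1$. Otherwise it must belong to $v$, and then $j\geqslant1$. The map only permutes steps, so it preserves the measure. This proves (i).

Let $j(i)$ be the number of steps of $v$ that precede the $i$th step of $u$ in $w$. The backward rule gives
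\[
j(i)=\max\{j\leqslant j(i+1):-v(j)<u(i)\},
\]
where $j(i+1)$ is the number of steps of $v$ when $i$ is the last index of $u$. By downward induction, $j(i)$ is the last $j$ with $-v(j)<\min_{k\geqslant i}u(k)$. The same argument applies to the steps of $v$. Hence the entries of $w^+$ and $w^-$ are, respectively,
\begin{equation}\label{entries}
u(i)-N_v\Big(\min_{k\geqslant i}u(k)\Big)\qquad\text{and}\qquad -v(j)-M_u\Big(\min_{k\geqslant j}(-v(k))\Big).
\end{equation}
Here $N_v(y)=-v(j)$ for the last $j\geqslant0$ with $-v(j)<y$, and $M_u(y)=u(i)$ for the last $i\geqslant0$ with $u(i)\leqslant y$.

If $y\leqslant|v|$, then $N_{vv'}(y)=N_v(y)<|v|$. If $y>|v|$, then $N_{vv'}(y)\geqslant|v|=N_v(y)$. So $N_v\leqslant N_{vv'}$ and $N_v\leqslant|v|$. Likewise $M_u\leqslant M_{uu'}$ and $M_u\leqslant|u|$. Now \eqref{M1} follows from \eqref{entries}. For the pair $(uu',v)$, the entries of $w^+$ belonging to the steps of $u'$ are at least $|u|+u'(i)-|v|$. This gives the first half of \eqref{M2}, and the second half is proved in the same way.
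\end{proof}

Cut a positive word at every index $i$ such that $u(k)>u(i)$ for all $k>i$. Cut a negative word at every $j$ such that $v(k)\leqslant v(j)$ for all $k>j$. The pieces are called \emph{blocks}. They are the non-empty positive (negative) words which are not concatenations of two such words, and the factorisation into blocks is unique.

Let $1/\gamma$ and $1/\hat\gamma$ be the $\mu_z$-masses of the sets of positive and of negative words. By Lemma~\ref{l:split}, the killed walk corresponds to a pair of \emph{independent} words $U$ and $V$, with laws $\gamma\mu_z$ and $\hat\gamma\mu_z$ on these sets, and
\begin{equation}\label{WH}
\gamma\hat\gamma=1-z.
\end{equation}
Let $V^j$ consist of the first $j$ blocks of $V$, and write $V=V^j\tilde V^j$. Unique factorisation gives, for measurable $\Psi\geqslant0$,
\begin{equation}\label{regen}
E\sum_{j\geqslant1}\Psi(V^j,\tilde V^j)=\int_{v\neq\emptyset}E\,\Psi(v,V)\,\mu_z(\td v).
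\end{equation}
The sum runs up to the number of blocks of $V$, and the integral is over negative words. The same identity holds for the prefixes $U^i$ of $U$.

\subsection{Approximation of alarms}

\begin{lem}\label{l:approx}
Let $\tau$ and $\sigma$ be an upper and a lower alarm of $X$. There are integers $n_k\to\infty$ and monotone functions $f_k,g_k$ such that, for the walks $S_i=X(i/n_k)$,
\[
(\tau_{f_k}/n_k,\ \sigma_{g_k}/n_k)\to(\tau,\sigma)\quad\text{in probability in }[0,\infty]^2.
\]
\end{lem}

\begin{proof}
Put $A_n(t)=\int_0^th(X(\lceil ns\rceil/n))\,\td s$. By right-continuity, $X(\lceil ns\rceil/n)\to X(s)$. If $X$ is compound Poisson or identically zero, the two sides are eventually equal. Otherwise $X$ spends no time in the countable set of discontinuities of $h$; see \cite[Prop.\ I.15]{bertoin}. In both cases bounded convergence gives $A_n\to A$ locally uniformly, almost surely.

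Let $\tau(c)=\inf\{t\geqslant0:\varphi(A(t))>c\}$. This is non-decreasing and right-continuous in $c$, and $\tau(0)=\tau$. The function
\[
f(y_1,\ldots,y_l)=\one\Big(\varphi\Big(n^{-1}\sum_ih(y_i)\Big)>c\Big)
\]
is monotone, and $\tau_f/n$ is the first $t\in\{0,1/n,2/n,\ldots\}$ with $\varphi(A_n(t))>c$. We have $\varphi(A(t))<c$ for $t<\tau(c-)$ and $\varphi(A(t))>c$ for $t>\tau(c)$. Hence $\tau_f/n\to\tau(c)$ whenever $\tau(c-)=\tau(c)$. The last equality holds almost surely for all but countably many $c$, since $c\mapsto E\te{-\tau(c)}$ is monotone. The same applies to $\sigma$. Let $c\downarrow0$ outside the two exceptional sets and choose a diagonal sequence.
\end{proof}

\section{Joint distribution of the two alarms}\label{s:joint}

We first prove \eqref{main} for random walks.

\begin{lem}\label{l:walk}
For every random walk and all monotone $f$ and $g$,
\[
P(\tau_f\vee\sigma_g\leqslant n)\leqslant P(\tau_f+\sigma_g'\leqslant n),\qquad n\geqslant0,
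\]
where $\sigma_g'$ is a copy of $\sigma_g$ independent of $\tau_f$.
\end{lem}

\begin{proof}
Put $F=f(U,V)$ and $G=g(U,V)$. Then $EF=Ez^{\tau_f}$, $EG=Ez^{\sigma_g}$ and $E[FG]=Ez^{\tau_f\vee\sigma_g}$. Therefore
\begin{equation}\label{gf}
-\frac{\mathrm{Cov}(F,G)}{1-z}=\sum_{n\geqslant0}z^n\big[P(\tau_f+\sigma_g'\leqslant n)-P(\tau_f\vee\sigma_g\leqslant n)\big].
\end{equation}
We show that the left-hand side is a power series in $z$ with non-negative coefficients.

Let $f_0=Ef(U,\emptyset)$ and $g_0=Eg(\emptyset,V)$. Let $I$ and $J$ be the numbers of blocks of $U$ and $V$, and define
\[
Q(i,j)=\big(f(U,V^j)-f_0\big)\big(g(U^i,V)-g_0\big),\qquad 0\leqslant i\leqslant I,\quad 0\leqslant j\leqslant J.
\]
Since $U$ and $V$ are independent, $EQ(0,0)=0$. At the other end,
\begin{equation}\label{end}
EQ(I,J)=\mathrm{Cov}(F,G)+(f_0-EF)(g_0-EG).
\end{equation}
Merge the non-decreasing sequences $|U^1|,\ldots,|U^I|$ and $|V^1|,\ldots,|V^J|$ into one non-decreasing sequence, taking terms of the first sequence first in case of a tie. This defines a lattice path from $(0,0)$ to $(I,J)$, along which we follow $Q$.

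For a positive word $u$ and a non-empty negative word $v$, let $u[v]$ be the longest prefix of $u$ which consists of whole blocks and satisfies $|u[v]|\leqslant|v|$. Let $v^\circ$ be $v$ without its last block, and put
\[
\Delta(u,v)=f(u,v^\circ)-f(u,v).
\]
By \eqref{M1}, $\Delta\geqslant0$, and so $\sum_j|\Delta(U,V^j)|\leqslant1$. When the lattice path moves from $(i,j-1)$ to $(i,j)$, we have $U^i=U[V^j]$, and $Q$ changes by
\[
-\Delta(U,V^j)\big(g(U[V^j],V)-g_0\big).
\]
Let $-R$ be the expected sum of these changes. Condition on $U$ and apply \eqref{regen}. By independence we may then replace $g_0$ by $g(\emptyset,V)$, which gives
\begin{align}
R&=\int_{v\neq\emptyset}E\Big[\Delta(U,v)\big(g(U[v],vV)-g(\emptyset,V)\big)\Big]\mu_z(\td v)\nonumber\\
&=\gamma\hat\gamma\iiint_{v\neq\emptyset}\Delta(u,v)\big(g(u[v],vv')-g(\emptyset,v')\big)\,\mu_z(\td u)\,\mu_z(\td v)\,\mu_z(\td v').\label{R}
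\end{align}
The last integrand does not depend on $z$. It is non-negative by \eqref{M2}, because $|u[v]|\leqslant|v|$. In view of \eqref{WH}, $R/(1-z)$ is a power series with non-negative coefficients.

When the path moves from $(i-1,j)$ to $(i,j)$, the word $V^j$ is the longest prefix of whole blocks of $V$ with $|V^j|<|U^i|$. Let $-\hat R$ be the expected sum of the changes of $Q$ at these moves. The same argument, with the other halves of \eqref{M1} and \eqref{M2}, shows that $\hat R/(1-z)$ has non-negative coefficients.

Since $EQ(I,J)=-R-\hat R$, equation \eqref{end} becomes
\begin{equation}\label{cov}
-\mathrm{Cov}(F,G)=R+\hat R+(f_0-EF)(g_0-EG).
\end{equation}
It remains to treat the product. By \eqref{regen} again,
\[
f_0-EF=E\sum_{j\geqslant1}\Delta(U,V^j)=\gamma\iint_{v\neq\emptyset}\Delta(u,v)\,\mu_z(\td u)\,\mu_z(\td v).
\]
This is $\gamma$ times a series with non-negative coefficients. Similarly, $g_0-EG$ is $\hat\gamma$ times such a series. Equations \eqref{WH}, \eqref{gf} and \eqref{cov} complete the proof.
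\end{proof}

\begin{theorem}\label{t:main}
Let $X$ be any real L\'evy process, with an upper alarm $\tau$ and a lower alarm $\sigma$. Then $\tau\vee\sigma$ is stochastically larger than $\tau+\sigma'$; that is, \eqref{main} holds.
\end{theorem}

\begin{proof}
Maximum and addition are continuous on $[0,\infty]^2$. Lemmas~\ref{l:approx} and~\ref{l:walk} therefore give $E\chi(\tau\vee\sigma)\geqslant E\chi(\tau+\sigma')$ for every continuous non-decreasing $\chi:[0,\infty]\to[0,1]$. This is equivalent to \eqref{main}.
\end{proof}

We now return to the timer, and write $\bar F(t)=P(T>t)$. Recall that $T$ is \emph{new better than used} (NBU) if $\bar F(s+r)\leqslant\bar F(s)\bar F(r)$ for all $s,r\geqslant0$. Exponential, Erlang, uniform and deterministic timers are NBU.

\begin{theorem}\label{t:timer}
The inequality
\begin{equation}\label{neg}
P(\tau<T,\ \sigma<T)\leqslant P(\tau<T)\,P(\sigma<T)
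\end{equation}
holds for all L\'evy processes independent of $T$ and all upper and lower alarms if and only if $T$ is NBU. If $T$ is not NBU, then \eqref{neg} fails already for the net input process of some M/D/1 queue.
\end{theorem}

\begin{proof}
If $T$ is NBU, then by Theorem~\ref{t:main}
\[
P(\tau\vee\sigma<T)=E\bar F(\tau\vee\sigma)\leqslant E\bar F(\tau+\sigma')\leqslant E\bar F(\tau)\,E\bar F(\sigma).
\]

For the converse, fix $s,r\geqslant0$ and $\delta>0$, and put $B=s+\delta$. Let $X(t)=BN(t)-t$, where $N$ is a Poisson process with rate $\varepsilon$. Let $\tau$ be the moment when the time spent in $(0,\infty)$ exceeds $s$, and $\sigma$ the moment when the time spent in $(-\infty,0)$ exceeds $r$.

Suppose that $N$ has exactly one jump in $[0,B+r+1]$ and that it occurs before time $\delta$. Then $\tau\leqslant B$ and $\sigma\leqslant B+r$. Hence the left-hand side of \eqref{neg} is at least
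\[
\varepsilon\delta\,\te{-\varepsilon(B+r+1)}\bar F(s+r+\delta).
\]
If $N(\delta)=0$ and $N(kB)<k$ for all $k\geqslant2$, then $X$ can be positive only during $(\delta,B)$, and so $\tau=\infty$. Since $P(N(kB)\geqslant k)\leqslant(\varepsilon kB)^k/k!\leqslant(\mathrm{e}\varepsilon B)^k$, we get $P(\tau<\infty)\leqslant\varepsilon\delta+O(\varepsilon^2)$. Also $\tau\geqslant s$ and $\sigma\geqslant r$. Hence the right-hand side of \eqref{neg} is at most $(\varepsilon\delta+O(\varepsilon^2))\bar F(s)\bar F(r)$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ shows that \eqref{neg} forces $T$ to be NBU.
\end{proof}

\section{Examples}\label{s:examples}

We first give an equality case and two applications. We then examine the effect of reflection.

\subsection{Occupation times and holding costs}

For $a,b,s,r\geqslant0$, let $\tau_{a,s}$ be the moment when the time spent above $a$ exceeds $s$. Let $\sigma_{b,r}$ be the moment when the time spent below $-b$ exceeds $r$. Suppose that $X$ is not compound Poisson. By Sparre Andersen's identity and the Wiener--Hopf factorisation \cite[Ch.\ VI]{bertoin}, the times spent in $(0,\infty)$ and in $(-\infty,0)$ before $e_q$ are independent. This says that
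\[
E\te{-q(\tau_{0,s}\vee\sigma_{0,r})}=E\te{-q\tau_{0,s}}\,E\te{-q\sigma_{0,r}},\qquad q>0.
\]
So for every such $X$ there are alarms for which \eqref{main} is an equality at all times.

For other levels, Theorem~\ref{t:main} bounds a joint law by one-sided quantities. Let $X$ be a standard Brownian motion and $\theta_y$ its hitting time of $y$. By the strong Markov property and the equality case above, $\tau_{a,s}+\sigma_{b,r}'$ is distributed as the sum of $\theta_{a+b}$ and an independent copy of $\tau_{0,s}\vee\sigma_{0,r}$. Thus, with $\Theta=(t-\theta_{a+b})^+$ and an independent arcsine variable $\beta$,
\[
P\Big(\int_0^t\one(X(y)>a)\,\td y>s,\ \int_0^t\one(X(y)<-b)\,\td y>r\Big)\leqslant P\big(\beta\Theta>s,\ (1-\beta)\Theta>r\big).
\]

Next, let $X$ be arbitrary and $T$ be NBU. Theorem~\ref{t:timer} shows that the excess cost and the shortage cost of a cycle,
\[
\int_0^T(x+X(t)-K)^+\,\td t\qquad\text{and}\qquad\int_0^T(L-x-X(t))^+\,\td t,
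\]
are negatively quadrant dependent. By Hoeffding's covariance formula, the variance of the total cost is at most the sum of the two variances whenever these are finite.

\begin{remark}
The monotonicity of $h$ in \eqref{alarm} cannot be dropped. The times which Brownian motion spends in $(0,\varepsilon)$ and in $(-\varepsilon,0)$ before $e_q$, divided by $\varepsilon$, converge to the same local time as $\varepsilon\downarrow0$.
\end{remark}

\subsection{The flags of the reflected workload}\label{ss:reflected}

We now take the setting of \cite{pvz}. Let $X$ be spectrally positive with non-monotone paths. Let $Y$ be $x+X$ reflected at zero, where $0\leqslant L<x<K$. Put $a=K-x$, $b=x-L$ and
\[
J_S=\one\Big(\sup_{t\leqslant e_q}Y(t)>K\Big),\qquad J_I=\one\Big(\inf_{t\leqslant e_q}Y(t)\leqslant L\Big),\qquad
\varrho=\frac{P(J_S=0,\,J_I=0)}{P(J_S=0)\,P(J_I=0)}.
\]
The covariance of the flags has the sign of $\varrho-1$.

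Let $\psi(\theta)=\log E\te{-\theta X(1)}$, and let $\Phi>0$ solve $\psi(\Phi)=q$. Let $W$ be the $q$-scale function of $-X$, whose Laplace transform is $1/(\psi-q)$. With $W'$ the right derivative, define
\[
\lambda(y)=\frac{W'(y)}{W(y)},\qquad \eta(y)=\frac1{W(y)}\int_0^yW(s)\,\td s,\qquad y>0.
\]
We use the following standard facts; see \cite[Ch.\ 8]{kyprianou} and \cite{akp}. The function $W$ is locally absolutely continuous on $(0,\infty)$, and $\lambda$ is non-increasing with limit $\Phi$. The variable $-\inf_{t\leqslant e_q}X(t)$ is exponential with rate $\Phi$, and $\sup_{t\leqslant e_q}X(t)$ has density $q\Phi^{-1}(\lambda-\Phi)W$ on $(0,\infty)$. The probability that $X$ reaches $-b$ before it exceeds $a$ and before $e_q$ is $W(a)/W(a+b)$. Finally,
\[
P(J_S=0,\,J_I=0)=qW(a)\big(\eta(a+b)-\eta(a)\big),\qquad P(J_S=0)=qW(a)\big(1/\lambda(K)-\eta(a)\big).
\]
These two formulae are the total masses of kernels used in \cite{pvz}. They give
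\begin{equation}\label{ratio}
\varrho=\frac{\eta(a+b)-\eta(a)}{\big(1/\lambda(K)-\eta(a)\big)\big(1-\te{-\Phi b}\big)}.
\end{equation}

\begin{theorem}\label{t:flags}
Let $X$ be spectrally positive with non-monotone paths, and let $0\leqslant L<x<K$.
\begin{enumerate}
\item For fixed $X$, $q$, $a$ and $b$, the ratio $\varrho$ is non-increasing in $L$, and $\varrho<1$ for all sufficiently large $L$. For $L=0$ there are examples with $\varrho$ arbitrarily large.
\item In all cases $\varrho\geqslant1/\mathrm{e}$, and this constant is best possible.
\end{enumerate}
\end{theorem}

\begin{proof}
The variable $\sup_{t\leqslant e_q}X(t)$ is unbounded and $\lambda$ is non-increasing, so $\lambda>\Phi$ everywhere. The monotonicity of $\lambda$ also gives $W(s)\leqslant W(y)\te{-\lambda(y)(y-s)}$ for $0<s\leqslant y$, and hence
\begin{equation}\label{eta}
\lambda(y)\eta(y)\leqslant1-\te{-y\lambda(y)}.
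\end{equation}
Therefore $p=(1-\lambda\eta)/(1-\Phi\eta)$ takes values in $(0,1)$. Since $\eta'=1-\lambda\eta$, the logarithmic derivative of $1-\Phi\eta$ is $-\Phi p$. As $K=L+a+b$, the ratio \eqref{ratio} is non-increasing in $L$, with limit
\begin{equation}\label{limit}
\varrho_\infty=\frac{\Phi\big(\eta(a+b)-\eta(a)\big)}{(1-\Phi\eta(a))(1-\te{-\Phi b})}
=\frac{1-\exp\big(-\Phi\int_a^{a+b}p(y)\,\td y\big)}{1-\te{-\Phi b}}<1.
\end{equation}
For the Brownian input with $\psi(\theta)=q\theta^2$ we have $\Phi=1$, $1/\lambda(y)=\tanh y$ and $\eta(y)=\tanh(y/2)$. With $L=0$ and $a=b=K/2$ this gives $\varrho\sim2/(3K)$ as $K\downarrow0$. The first statement is proved.

For the second, we bound $\lambda$ from above. Suppose that $X$ does not reach $-\varepsilon$ before it exceeds $y$ and before $e_q$. Then either the timer has rung, or $X$ has moved above $y$. In both cases $X$ misses $-\varepsilon$ up to $e_q$ with conditional probability at least $1-\te{-\Phi y}$. Thus
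\[
1-\te{-\Phi\varepsilon}\geqslant\Big(1-\frac{W(y)}{W(y+\varepsilon)}\Big)\big(1-\te{-\Phi y}\big).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\lambda(y)\leqslant\Phi/(1-\te{-\xi})$, where $\xi=\Phi y$. Together with \eqref{eta}, this yields
\[
\frac1p=1+\frac{(\lambda-\Phi)\eta}{1-\lambda\eta}\leqslant1+\Big(1-\frac\Phi\lambda\Big)\big(\te{y\lambda}-1\big)\leqslant1-\te{-\xi}+\exp\Big(\frac{\xi}{\te{\xi}-1}\Big).
\]
Put $s=\te{-\xi/2}$. Since $\xi\leqslant2\sinh(\xi/2)$, we have $\xi/(\te{\xi}-1)\leqslant s$. Hence $1/p\leqslant1-s^2+\te{s}\leqslant\mathrm{e}$, the middle expression being increasing on $[0,1]$. By \eqref{limit} and concavity,
\[
\varrho\geqslant\varrho_\infty\geqslant\frac{1-\te{-\Phi b/\mathrm{e}}}{1-\te{-\Phi b}}\geqslant\frac1{\mathrm{e}}.
\]

For sharpness, take $X(t)=N(t)-t$ with a Poisson process $N$ of rate one. Then $W(y)=\te{(1+q)y}$ on $[0,1]$, and $\Phi\to0$ as $q\downarrow0$. For $a=1-b$, the limit of $\varrho_\infty$ as $q\downarrow0$ is $(\te{b-1}-\te{-1})/b$. This tends to $1/\mathrm{e}$ as $b\downarrow0$.
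\end{proof}

\section{Probability of a quiet cycle}\label{s:quiet}

We return to an arbitrary unreflected input and arbitrary alarms. Call a cycle \emph{quiet} if neither alarm goes off. Passing to complements in \eqref{neg} bounds the probability of a quiet cycle from above by its value under independence. We now show that for an exponential timer this bound is always of the right order.

By \eqref{M1}, the killed walk is quiet as soon as $f(U,\emptyset)=0$ and $g(\emptyset,V)=0$. These two events are independent, so it is enough to show that neither is much less likely than the corresponding event for the walk itself.

\begin{lem}\label{l:compare}
For every random walk, every $z\in(0,1)$ and all monotone $f$ and $g$,
\[
P(f(U,V)=0)\leqslant C\,P(f(U,\emptyset)=0),\qquad P(g(U,V)=0)\leqslant C\,P(g(\emptyset,V)=0),
\]
where $C=6144$.
\end{lem}

\begin{proof}
We may assume that $f$ vanishes on the empty list, since otherwise $f\equiv1$. Let $0=T_0,T_1,\ldots$ be the strict ascending ladder epochs of the killed walk, with $T_k=\infty$ if there are fewer than $k$ of them. Put $H_k=S_{T_k}$. Reversing the order of the steps maps the words which end at their $k$th ladder epoch onto the positive words with $k$ blocks. Hence $\sum_kP(T_k<\infty)=1/\gamma$, that is, $P(T_1=\infty)=\gamma$. Define
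\begin{align*}
\alpha_k&=P\big(T_k<\infty,\ f(S_i:1\leqslant i\leqslant T_k,\ S_i>0)=0\big),\\
\beta_k&=P\big(T_k<\infty,\ f(H_k-S_i:0\leqslant i<T_k)=0\big).
\end{align*}
Decomposing at the last ladder epoch, and using the reversal, we get
\begin{equation}\label{ab}
P(f(U,V)=0)\leqslant\gamma\sum_{k\geqslant0}\alpha_k,\qquad P(f(U,\emptyset)=0)=\gamma\sum_{k\geqslant0}\beta_k.
\end{equation}

We first estimate how far the walk moves in $j$ ladder steps. For $y\geqslant0$ let $r_k=P(T_k<\infty,H_k\leqslant y)$ and $\mathcal R(y)=\sum_kr_k$. The renewal function $\mathcal R$ is subadditive, and the maximum of the killed walk is at most $y$ with probability $\gamma\mathcal R(y)$. The sequence $r_k$ is non-increasing and submultiplicative. So $\mathcal R(y)\leqslant j/(1-r_j)$ for $j\geqslant1$, and
\[
P(T_j<\infty,\ H_j>y)\leqslant1-r_j\leqslant j/\mathcal R(y).
\]
Let $\pi$ be the probability that the killed walk goes below $-y$ before $T_1$. If it afterwards rises by at most $y$, then $T_1=\infty$. Hence $\gamma\geqslant\pi\gamma\mathcal R(y)$, so that $\pi\leqslant1/\mathcal R(y)$. Each ladder step starts at a non-negative height, so the walk goes below $-y$ before $T_j$ with probability at most $j\pi$. Altogether,
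\begin{equation}\label{move}
P\Big(T_j<\infty,\ \max_{i\leqslant T_j}|S_i|>y\Big)\leqslant2j/\mathcal R(y).
\end{equation}

The sequence $\alpha_k$ decreases from $\alpha_0=1$ to zero. It is submultiplicative, because after $T_k$ the walk starts afresh from $H_k\geqslant0$ and $f$ is monotone. Let $n$ be the least index with $\alpha_n<1/2$. Then
\begin{equation}\label{suma}
\sum_k\alpha_k\leqslant2n.
\end{equation}
Put $l=\lfloor(n-1)/2\rfloor$. As $P(T_l<\infty)\geqslant1/2$, there is $y\geqslant0$ such that
\[
P(T_l<\infty,\ H_l<3y)\leqslant\tfrac14\leqslant P(T_l<\infty,\ H_l\leqslant3y).
\]
Then $\mathcal R(3y)\geqslant(l+1)/4\geqslant n/8$, and so $\mathcal R(y)\geqslant n/24$.

Consider the event defining $\alpha_{l+j}$. Suppose in addition that $H_l\geqslant3y$ and that the walk stays within distance $y$ of $H_l$ between $T_l$ and $T_{l+j}$. The values $S_i$, $T_l<i\leqslant T_{l+j}$, are then at least $2y$. The differences $H_{l+j}-S_i$, $T_l\leqslant i<T_{l+j}$, are equally many and lie in $(0,2y]$. By monotonicity, $f$ vanishes on the list of these differences. The strong Markov property at $T_l$ and \eqref{move} now give
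\[
\alpha_{l+j}\leqslant\frac14+\frac{48j}n+\beta_j.
\]
For each integer $j$ with $0\leqslant j\leqslant n/384$ we have $l+j\leqslant n-1$. So $\alpha_{l+j}\geqslant1/2$, and therefore $\beta_j\geqslant1/8$. Thus $\sum_j\beta_j\geqslant n/3072$. With \eqref{ab} and \eqref{suma}, this proves the first inequality.

For the second, apply the same argument to $-S$. Use weak ladder epochs in place of strict ones, $\hat\gamma$ in place of $\gamma$, and the non-negative values in place of the positive ones. The differences then lie in $[0,2y]$, and every other step is unchanged.
\end{proof}

\begin{theorem}\label{t:quiet}
There is an absolute constant $c>0$ such that, for every real L\'evy process, all upper and lower alarms and every $q>0$,
\[
c\,P(\tau>e_q)\,P(\sigma>e_q)\leqslant P(\tau>e_q,\ \sigma>e_q)\leqslant P(\tau>e_q)\,P(\sigma>e_q).
\]
One may take $c=10^{-8}$.
\end{theorem}

\begin{proof}
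The upper bound is equivalent to \eqref{neg} for $T=e_q$. For a random walk, \eqref{M1}, independence and Lemma~\ref{l:compare} give
\[
1-Ez^{\tau_f\wedge\sigma_g}\geqslant P(f(U,\emptyset)=0)\,P(g(\emptyset,V)=0)\geqslant C^{-2}\big(1-Ez^{\tau_f}\big)\big(1-Ez^{\sigma_g}\big).
\]
Apply this to the walks of Lemma~\ref{l:approx} with $z=\te{-q/n_k}$, and let $k\to\infty$.
\end{proof}

For $h\geqslant0$, write $\Lambda(h)=E\exp\big(-\int_0^{e_q}h(X(t))\,\td t\big)$.

\begin{cor}
Let $h:\mathbb R\to[0,\infty)$ be non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, with $h(0)=0$. Put $h_+=h\one_{(0,\infty)}$ and $h_-=h\one_{(-\infty,0)}$. Then, for every real L\'evy process started at zero and every $q>0$,
\[
c\,\Lambda(h_+)\Lambda(h_-)\leqslant\Lambda(h)\leqslant\Lambda(h_+)\Lambda(h_-).
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{t:quiet} to the alarms which go off when $\int_0^th_+(X(y))\,\td y$ exceeds $s$ and when $\int_0^th_-(X(y))\,\td y$ exceeds $r$. Then integrate against $\te{-s-r}\,\td s\,\td r$ over $(0,\infty)^2$.
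\end{proof}

\begin{remark}
Unlike the upper bound, the lower bound does not extend to all NBU timers. Brownian motion stays in $[-1,1]$ up to a fixed time $t$ with exponentially small probability, while the product of the two one-sided probabilities is of order $1/t$. We have not determined the best value of $c$. It is at most $1/\mathrm{e}$, since $\varrho_\infty$ in \eqref{limit} is the ratio in Theorem~\ref{t:quiet} for two first passage alarms.
\end{remark}

\end{document}
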